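# Minimax Group Fairness with a Single Model: A Square-Root Barrier for Stable Learners, Attained by Interpolating Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (GDRO) with an approximate learner guarantees low worst-group error for a random mixture of classifiers, but in practice one classifier is deployed. We study how many training runs are needed to find group weights that produce a single good classifier, when only the group errors of each run are observed. The learner minimizes weighted error up to $\varepsilon$, and its $k$ group errors are $L$-Lipschitz in the weights, with $L\ge1$. Weights with excess worst-group error $\varepsilon$ then exist, and excess $6\sqrt{L\varepsilon}$ is reached in a number of runs independent of $k$. The square root is a barrier. If $L\varepsilon\le1$, $\kappa$ exceeds a constant and $k\ge\kappa^2$, then excess $\sqrt{L\varepsilon/\kappa}$ takes $k^{\Omega(\kappa)}$ runs. A mixture reaches excess $\varepsilon+\delta$ in $O(\delta^{-2}\ln k)$ runs, whereas a single model takes $k^{\Theta((L/\delta)^2\ln k)}$, provided $\varepsilon$ and $\delta/\varepsilon$ are below constants and $k\ge(L/\delta)^3$. These lower bounds are unconditional. They hold, on worst-case distributions, for the interpolating max-margin classifiers obtained from tempered losses, whose group errors we show can approximate any continuous function of the weights.

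## 1 Introduction

Minimax group fairness is usually pursued through a game in which an adversary proposes a prior over groups and a learner fits a model to that prior. If the learner approximately minimizes the weighted error, multiplicative weight updates (MWU) produce models whose uniform mixture is approximately minimax [Chen et al., 2017, Diana et al., 2021]. This says nothing about any one model in the mixture.

[Martinez Gil et al., 2024] adapt the game to classifiers with zero training error. In their Bi-level GDRO, the adversary reads group errors from held-out data. The learner uses a tempered loss (TempLoss), which turns the prior into group-dependent margins. Their convergence theorem concerns the mixture, while their experiments keep only the final classifier. This leaves the central question open. Is there a prior for which one interpolating classifier is minimax fair, and what does it cost to find it?

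Their design suggests how to pose the question. With tempering, the trained classifier depends continuously on the prior, and the adversary sees it only through a vector of errors. Choosing the prior is then like finding equilibrium prices from an excess demand function. We show that this problem is easy up to a square-root loss in accuracy and hard beyond it.

**Main contributions.** We consider learners that are $\varepsilon$-approximate and $L$-stable, and adversaries that observe only group errors.

- We locate the accuracy that polynomially many runs can guarantee. A greedy adversary reaches excess worst-group error $6\sqrt{L\varepsilon}$. If $L\varepsilon\le1$, then for each fixed $p$ and large $k$, no adversary with $k^p$ runs improves on this by more than a factor depending on $p$ (Theorem 3.3).
- We determine the cost of matching the mixture's guarantee within a small $\delta$, up to a constant in the exponent, for $k\ge(L/\delta)^3$ (Theorem 3.4). When $L$ is a large constant, every model found in polynomially many runs can be almost always wrong on some group, although one model is almost always right on all of them (Theorem 3.5).
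- We prove that the group errors of TempLoss classifiers can approximate any continuous function of the prior (Theorem 3.7). This transfers the lower bounds to TempLoss and gives PPAD-hardness for explicit datasets.

## 2 Problem Setting

There are $k\ge2$ groups, and $\Delta_k$ is the set of priors over them. For a classifier $f$ in a family $\mathcal F$, let $R(f)\in[0,1]^k$ be its vector of group-conditional errors. Define
$$\phi(Q)=\inf_{f\in\mathcal F}Q\cdot R(f),\qquad V=\max_{Q\in\Delta_k}\phi(Q).$$
No classifier in $\mathcal F$, and no mixture of them, has worst-group error below $V$. The *excess* of $f$ is $\max_gR_g(f)-V$.

A learner is a map $M:\Delta_k\to\mathcal F$, with its training set and random seed held fixed. Its *response* is $e(Q)=R(M(Q))$.

**Definition 2.1.** For $L\ge1$ and $\varepsilon>0$, $M$ is an *$(L,\varepsilon)$-learner* if, for all $Q,Q'\in\Delta_k$,
$$Q\cdot e(Q)\le\phi(Q)+\varepsilon,\qquad \|e(Q)-e(Q')\|_\infty\le L\|Q-Q'\|_1. \tag{1}$$

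The first condition is an additive version of Assumption 3.2 in [Martinez Gil et al., 2024]: an $\alpha$-approximate oracle satisfies it with $\varepsilon=(\alpha-1)V$. The second condition is stability.

A *training run* submits a prior $Q$ and observes $e(Q)$. Let $N(k,L,\varepsilon,\tau)$ be the least number of runs with which some adaptive, randomized adversary returns a prior whose model has excess at most $\tau$. It must succeed with probability at least $1/2$ on every $(L,\varepsilon)$-learner.

Our main example is the *TempLoss learner*. Given binary labels, a feature map $\Phi$ into a Hilbert space and a separable training set, it returns the linear classifier with weights
$$\theta(Q)=\arg\min_\theta\|\theta\|^2\quad\text{s.t.}\quad y_i\langle\theta,\Phi(x_i)\rangle\ge Q_{g_i}\ \ \forall i. \tag{2}$$
A zero score is classified as $+1$, and $\mathcal F$ consists of all linear classifiers. Proposition 3.9 of [Martinez Gil et al., 2024] identifies Eq. (2) as the limiting direction of gradient descent on TempLoss. The map $\theta(Q)$ is continuous and piecewise affine [Bemporad et al., 2002]. If every group is represented, this learner is therefore stable whenever group errors are Lipschitz in the direction of $\theta$.

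Two issues remain when one model is to be deployed.

**P1. Regret bounds do not control individual models.** MWU gives a mixture with excess $\varepsilon+\delta$ after $O(\delta^{-2}\ln k)$ runs, but each of its members may fail on a different group.

**P2. A classifier that responds to the prior need not be easy to steer.** Eq. (2) is a convex program, so one might expect its errors to have structure that the adversary can exploit.

## 3 Methodology

Throughout, $c$ and $C$ are positive absolute constants. Proofs are in Appendix A.

### 3.1 Addressing single-model learning

Continuity alone ensures that one model matches the guarantee of the mixture.

**Proposition 3.1.** *If $e$ is continuous and satisfies the first condition in Eq. (1), then $M(Q)$ has excess at most $\varepsilon$ for some prior $Q$.*

Algorithm 1 looks for such a prior using estimates $\hat e$ of the response. A prior is *$s$-uniform* if it is the empirical distribution of a list of $s$ groups.

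> **Algorithm 1** Single-model solver
>
> **Require:** step $r\in(0,1]$, rounds $T$, and either *greedy* mode or *search* mode with an integer $s$.
>
> Let $Q^0$ be uniform. For $t=1,\dots,T$, write $Q_P=(1-r)Q^{t-1}+rP$ and do the following.
> 1. In greedy mode, let $P^t$ be the point mass on a maximizer of $\hat e_g(Q^{t-1})$. In search mode, let $P^t$ minimize $\max_g\hat e_g(Q_P)-P\cdot\hat e(Q_P)$ over $s$-uniform $P$.
> 2. Set $Q^t=Q_{P^t}$.
>
> **Output** the prior among $Q^1,\dots,Q^T$ that minimizes $\max_g\hat e_g$.

Greedy mode uses $T+1$ runs, and search mode uses at most $Tk^s$.

### 3.2 Convergence

**Theorem 3.2.** *Let $M$ be an $(L,\varepsilon)$-learner, and suppose $\|\hat e-e\|_\infty\le\zeta$ at every submitted prior. The model selected by Algorithm 1 has excess at most*
$$\varepsilon/r+\beta+(1-r)^T+6\zeta, \tag{3}$$
*where $\beta=4Lr$ in greedy mode and $\beta=3Lr\sqrt{\ln(2k)/s}$ in search mode.*

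The learner can ignore a short step, which costs $\varepsilon/r$. A long step changes which group is worst, which costs $\beta$. In greedy mode the two terms balance at order $\sqrt{L\varepsilon}$. Our first main result shows that every efficient adversary pays this price.

**Theorem 3.3 (square-root barrier).** *Let $0<\tau\le1$, $\kappa=L\varepsilon/\tau^2$ and $T=\lceil(12L/\tau)\ln(3/\tau)\rceil$. Write $N=N(k,L,\varepsilon,\tau)$.*

*(a) If $\kappa\le1/36$, then $N\le T+1$.*

*(b) If $\kappa\ge C$, $k\ge\kappa^2$ and $\tau\le1/2000$, then $N\ge k^{c\kappa}$, even for TempLoss learners.*

*(c) If $\kappa\ge1/36$ and $\tau\ge3\varepsilon$, then $N\le Tk^{\lceil729\kappa^2\ln(2k)\rceil}$.*

Our second main result concerns the accuracy that a mixture attains. Here no adversary does essentially better than enumerating sparse priors.

**Theorem 3.4 (matching the mixture).** *Let $\varepsilon\le1/8$ and $0<\delta\le c\varepsilon$. Write $N=N(k,L,\varepsilon,\varepsilon+\delta)$. If $k\ge(L/\delta)^3$, then*
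$$c\,(L/\delta)^2\ln^2k\le\ln N\le C\,(L/\delta)^2\ln^2k. \tag{4}$$
*For every $k\ge C$, also $\ln N\ge c\min\{k,(L/\delta)^2\}$. Both lower bounds hold for TempLoss learners.*

The hard learners in these two theorems are $\alpha$-approximate for population errors with $\alpha=1+8\varepsilon$. For $\alpha=2$ and a large constant $L$, the failure can be almost total.

**Theorem 3.5.** *For each $\varepsilon\in(0,1/8]$ there are $L$ and $c_\varepsilon>0$ with the following property. For all large $k$ there is a random TempLoss $(L,\varepsilon)$-learner with $\phi\equiv\varepsilon$ such that, for every adversary, with probability $1-o(1)$ as $k\to\infty$, each of the first $k^{c_\varepsilon\ln k}$ trained models has error at least $1-3\varepsilon$ on some group.*

Any mixture of $j$ of these models has worst-group error at least $(1-3\varepsilon)/j$. Yet by Proposition 3.1, some prior gives error at most $2\varepsilon$ on every group.

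### 3.3 Generalization

Algorithm 1 can reuse one held-out set. The counting argument of Theorem 3.4 in [Martinez Gil et al., 2024] applies, because only finitely many priors are reachable.

**Proposition 3.6.** *Let $\hat e$ be computed from $\bar n$ independent samples per group that are not used by $M$. Put $s=1$ in greedy mode. With probability at least $1-\gamma$, Eq. (3) holds with*
$$\zeta=\sqrt{\frac{sT\ln k+\ln(4k/\gamma)}{2\bar n}}.$$

### 3.4 Addressing the response of tempered classifiers

The next theorem shows that convexity of Eq. (2) places essentially no restriction on the response.

**Theorem 3.7.** *Let $\psi:\Delta_k\to[0,1]^D$ be continuous and piecewise linear. Let $\nu_g>0$ and $\pi^\pm_{gd}\ge0$ satisfy $2\nu_g+\sum_d(\pi^+_{gd}+\pi^-_{gd})<1$ for every $g$, and put*
$$\rho_g(a)=\nu_g+\sum_{d=1}^D\big[\pi^-_{gd}a_d+\pi^+_{gd}(1-a_d)\big].$$
*There are a distribution with equally likely groups and a Hilbert space feature map such that:*

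*(i) almost surely, for all large $n$, the TempLoss learner on $n$ i.i.d. samples has $e(Q)=\rho(\psi(Q))$ for every $Q\in\Delta_k$;*

*(ii) $\phi(Q)=\min_{a\in[0,1]^D}Q\cdot\rho(a)$.*

Take $D=k$, a small $\nu_g=\nu$, $\pi^-_{gg}=1-3\nu$ and all other weights zero. It follows that every continuous map $\Delta_k\to[0,1]^k$ is a uniform limit of TempLoss responses. In particular, increasing a group's margin can increase its error, however large the sample.

The lower bounds above use very large training sets, which the adversary does not inspect. The problem is also hard when the data are part of the input.

**Proposition 3.8.** *The following problem is PPAD-hard. The input is a description of a distribution, a training set, and $1/\delta$ in unary. The TempLoss learner is promised to be a $(1,1/8)$-learner. The task is to find a prior whose model has excess at most $1/8+\delta$.*

## 4 Related Work

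Group-dependent margins are studied in [Kini et al., 2021, Lu et al., 2022], and [Martinez Gil et al., 2024] learn them from held-out errors. To our knowledge, no earlier work determines how many runs are needed to obtain a single minimax model from a stable approximate learner.

[Cotter et al., 2019] derandomize mixtures by hashing. [Larsen et al., 2024] show that derandomization is NP-hard in general and feasible when groups share a labeling rule. Both methods output a rounded ensemble, whereas we require a model produced by the learner. [Elenter et al., 2024] bound the constraint violation of individual Lagrangian minimizers under curvature and approximation assumptions.

Proposition 3.1 is the classical existence argument for market equilibrium [Gale, 1955]. Greedy mode is the method of [Frank and Wolfe, 1956] with an inexact oracle, in the spirit of [Devolder et al., 2014]. Search mode localizes the sampling argument of [Althöfer, 1994, Lipton et al., 2003, Azrieli and Shmaya, 2013]. Theorem 3.7 is an analogue of the Sonnenschein–Mantel–Debreu theorem [Debreu, 1974]. Its use of differences of convex functions follows inverse parametric programming [Hempel et al., 2015].

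Hiding a fixed point at the end of a path is due to [Hirsch et al., 1989]; see also [Lin and Sternfeld, 1985]. [Rubinstein, 2016] routes the path through codewords, and [Woodworth and Srebro, 2016] use random vectors that are revealed one at a time. We need a stronger property, Lipschitz continuity from normalized $\ell_1$ to $\ell_\infty$, and give a direct construction. It also yields a $2^{\Omega(n)}$ query bound for $n$-player $1/n$-Lipschitz games at constant accuracy (Corollary A.5), a regime in which the bound of [Goldberg and Katzman, 2021] is vacuous.

The embedding behind Theorem 3.4 combines birthday repetition [Aaronson et al., 2014] with sign vectors as in [Kashin, 1977]. For bimatrix games, [Rubinstein, 2016] proves a conditional quasi-polynomial time bound, and [Golowich, 2026] one that also tracks the accuracy. Eq. (4) is an unconditional counterpart for black-box responses, with no loss in the order of the exponent.

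## 5 Conclusions and Limitations

For stable approximate learners, a single model can match the guarantee of the mixture. In the worst case, however, polynomially many runs guarantee only excess of order $\sqrt{L\varepsilon}$, and this remains true for tempered interpolating classifiers.

We do not close the gap between the exponents in parts (b) and (c) of Theorem 3.3. The hard distributions are artificial and the constants are large, so the lower bounds do not predict behavior on benchmarks with few groups. Stability is an assumption, and Theorem 3.3(a) is informative only when $L\varepsilon$ is small. Warm-started training, where the model depends on earlier priors, is outside our setting.

## A Proofs

For maps on $\mathbb R^k$, Lipschitz constants are from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. We write $\chi_j$ for a standard basis vector.

### A.1 Proofs of the upper bounds

**Lemma A.1.** *For every continuous $F:\Delta_k\to\mathbb R^k$, some prior $P$ is supported on the maximizers of $F_g(P)$. If $F$ is $\Lambda$-Lipschitz, some $s$-uniform $P$ satisfies $\max_gF_g(P)-P\cdot F(P)\le\beta$, where $\beta=3\Lambda\sqrt{\ln(2k)/s}$.*

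*Proof.* Let $\Pi$ be the Euclidean projection onto $\Delta_k$. By Brouwer's theorem, $P\mapsto\Pi(P+F(P))$ has a fixed point. It satisfies $(P'-P)\cdot F(P)\le0$ for all $P'\in\Delta_k$, which gives the first claim.

Let $\hat P$ be the empirical distribution of $s$ draws from $P$. Apply the first claim to the polynomial map $\bar F(P)=\mathbb EF(\hat P)$, and fix the resulting $P$. Changing one draw changes $F_g(\hat P)$ by at most $2\Lambda/s$. McDiarmid's inequality gives
$$\Pr\big[\|F(\hat P)-\bar F(P)\|_\infty>\beta/2\big]\le2k\exp\big(-s\beta^2/(8\Lambda^2)\big)<1.$$
Outside this event, every group in the support of $\hat P$ has $F_g(\hat P)$ within $\beta$ of the maximum. ∎

**Proof of Proposition 3.1.** Apply Lemma A.1 to $e$. Then $\max_ge_g(P)=P\cdot e(P)\le V+\varepsilon$. ∎

**Proof of Theorem 3.2.** In both modes,
$$P^t\cdot e(Q^t)\ge\max_ge_g(Q^t)-\beta-4\zeta.$$
In greedy mode this follows from $\|e(Q^t)-e(Q^{t-1})\|_\infty\le2Lr$. In search mode it follows from Lemma A.1, since $P\mapsto e(Q_P)$ is $Lr$-Lipschitz and the selection criterion is estimated within $2\zeta$.

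Let $W=\min_{1\le t\le T}\max_ge_g(Q^t)$. Since $Q^{t-1}\cdot e(Q^t)\ge\phi(Q^{t-1})$,
$$\phi(Q^t)+\varepsilon\ge Q^t\cdot e(Q^t)\ge(1-r)\phi(Q^{t-1})+r(W-\beta-4\zeta).$$
With $U=W-\beta-4\zeta-\varepsilon/r\le1$, this reads $U-\phi(Q^t)\le(1-r)(U-\phi(Q^{t-1}))$. Hence $U-V\le U-\phi(Q^T)\le(1-r)^T$. The output has worst-group error at most $W+2\zeta$. ∎

**Proof of the upper bounds in Theorems 3.3 and 3.4.** Take $\zeta=0$. For Theorem 3.3(a), use greedy mode with $r=\tau/(12L)$. For part (c), use search mode with $r=3\varepsilon/\tau\ge\tau/(12L)$ and $s=\lceil729\kappa^2\ln(2k)\rceil$. In both cases each of the first three terms in Eq. (3) is at most $\tau/3$. For Theorem 3.4, use search mode with $r=T=1$ and $s=\lceil9(L/\delta)^2\ln(2k)\rceil$. ∎

**Proof of Proposition 3.6.** Every submitted prior lies in a fixed set of size at most $\sum_{t=0}^Tk^{st}\le2k^{sT}$. Apply the two-sided Hoeffding inequality to each of these priors and each group. ∎

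### A.2 Proof of Theorem 3.7

A continuous piecewise linear function is a difference of two convex piecewise linear functions [Melzer, 1986]. Affine functions are linear on $\Delta_k$, so we can write
$$\psi_d=\sum_{j=0}^Jw_{dj}h_j,\qquad h_j(Q)=\max_{a\in A_j}a\cdot Q,\qquad h_0\equiv1, \tag{5}$$
with finite sets $A_j$. By adding constants to the $h_j$ and adjusting $w_{d0}$, we may assume $A_j\subset[1,\infty)^k$. For each $d$, we also include two spare copies of $h_0$, with coefficients $+1$ and $-1$ in $\psi_d$ and zero elsewhere. Put $K=1+\max|w_{dj}|$, and choose $B\ge1$ with $B^2\min_g\nu_g>2K$.

**The distribution.** Each sample has shared features $z\in\mathbb R^k\times\mathbb R^{J+1}$. Group $g$ is a mixture of three kinds of samples.

- *Noise*, with weight $2\nu_g$. Here $z=(0,B\mathbf 1)$ and the label is uniform.
- *Cell $d$*, with label $\pm1$ and weight $\pi^\pm_{gd}$. Here $z=(0,w_d-t\chi_0)$ with $t$ uniform on $[0,1]$.
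- *Anchors*, with label $+1$, sharing the remaining weight equally. Group $g$ has the anchor $(\chi_g,0)$. Group 1 also has the anchors $(\chi_1-a,\chi_j)$ for all $j$ and $a\in A_j$.

Each noise or cell sample also has a private feature $\chi_\xi\in\ell^2([0,1])$, where $\xi$ is independent and uniform on $[0,1]$. Anchors have no private feature. These are exactly orthogonal versions of the noise features in Appendix D of [Martinez Gil et al., 2024]. Weight vectors have countable support, so private features almost surely do not affect test predictions.

**Part (i).** Almost surely, for large $n$, every anchor appears, the $\xi_i$ are distinct, and the number $n_-$ of negative noise samples satisfies $B^2n_-\ge2Kn$. Each private weight then enters one constraint. Eliminating these weights turns Eq. (2) into the minimization of
$$\mathcal J(\theta)=\|\theta\|^2+\sum_{i\text{ not an anchor}}(Q_{g_i}-y_i\,\theta\cdot z_i)_+^2$$
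over $\theta=(u,p)$, subject to the anchor constraints
$$u\ge Q,\qquad p_j\ge Q_1+(a-\chi_1)\cdot u\quad(a\in A_j).$$
The point $\theta^\circ=(Q,h(Q))$ is feasible. Since $a-\chi_1\ge0$, every feasible point dominates it coordinatewise.

We claim that $\nabla\mathcal J(\theta^\circ)\ge0$. The norm contributes $2\theta^\circ\ge0$, and the sum does not involve $u$. Consider a coordinate $p_j$. Positive noise samples have zero slack, and each negative noise sample contributes at least $2B^2$. A cell sample has score $\psi_d(Q)-t\in[-1,1]$, so it contributes at least $-4K$. The total is at least $2B^2n_--4Kn\ge0$.

By strict convexity, $\theta^\circ$ is the minimizer. It classifies all anchors correctly, errs on half of the noise, and labels a fraction $\psi_d(Q)$ of cell $d$ positive. This proves (i).

**Part (ii).** A classifier that labels a fraction $a_d$ of each cell $d$ positive has errors at least $\rho(a)$. Conversely, start from any $\theta^\circ$ and raise the spare coordinates. This realizes any $a\in[0,1]^D$ while keeping the anchors correct. ∎

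### A.3 A hidden fixed point

On $\mathbb R^m$ we use $\langle x,y\rangle=\frac1m\sum_ix_iy_i$ and $|x|_1=\frac1m\sum_i|x_i|$. Let $\bar x$ be $x$ clipped coordinatewise to $[-1,1]$. For a map $G:\mathbb R^m\to[-1,1]^m$, call $x$ a *solution* if $|\bar x-G(x)|_1\le1/60$.

**Lemma A.2.** *For all $m$ and $q$ there is a random map $G:\mathbb R^m\to[-1,1]^m$, with finitely many outcomes, such that*
$$\|G(x)-G(x')\|_\infty\le210\,|x-x'|_1. \tag{6}$$
*Any algorithm making $q$ queries to $G$ outputs a solution with probability at most $2(2q+3)^2\exp(-m/7200)$.*

*Proof.* **A map on indices.** Put $n=2q+2$. For $u\in[0,n]$, let $p(u)$ be the probability vector with entries $p_j(u)=(1-|u-j|)_+$ for $0\le j\le n$. Extend $p$ to $\mathbb R$ by clipping $u$ to $[0,n]$. For $z\in\mathbb R^{n+1}$, let $d(z)=\min_u\|z-p(u)\|_\infty$. When $d(z)\le1/5$, define
$$t(z)=\frac{\sum_jj\,(z_j-1/5)_+}{\sum_j(z_j-1/5)_+}.$$
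Consider the ball $\|z-p(u)\|_\infty\le1/5$, where $u\in[i,i+1]\subset[0,n]$ and $i$ is an integer. On this ball only the indices $i$ and $i+1$ contribute, and the denominator is at least $1/5$. Hence $t$ is 5-Lipschitz there in $\|\cdot\|_\infty$, and $|t(z)-u|\le1$.

Let $h$ equal $2$ for $d\le1/20$ and $-2$ for $d\ge2/20$. Let $\lambda$ equal $1$ for $d\le2/20$ and $0$ for $d\ge3/20$. Interpolate both linearly in $d$, and set
$$\Gamma(z)=(1-\lambda)\,p(0)+\lambda\,p(t(z)+h),$$
with $\Gamma(z)=p(0)$ when $d(z)\ge3/20$.

If $d(z)\le3/20$ and $\|z-z'\|_\infty\le1/20$, both points lie in one such ball, so
$$\|\Gamma(z)-\Gamma(z')\|_1\le\big(2\cdot20+2(5+80)\big)\|z-z'\|_\infty=210\,\|z-z'\|_\infty.$$
The bound is trivial when both values of $d$ exceed $3/20$. Subdividing segments extends it to all pairs. Next we claim that
$$\|z-\Gamma(z)\|_\infty\le1/20\ \Longrightarrow\ z_j>0\text{ for some }j\ge n-1. \tag{7}$$
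Whenever $t=t(z)$ is defined, some index $j\ge t$ has $z_j>1/5$.

- Suppose $\Gamma(z)$ lies on the path $p$. Then $d(z)\le1/20$, so $\Gamma(z)=p(u)$ with $u=\min\{t+2,n\}$. Since $|t-u|\le1$, we get $t\ge n-1$, as required.
- Otherwise $0<\lambda<1$, $h=-2$ and $t>2$. Then $\Gamma(z)$ vanishes at all indices $j\ge t$, which contradicts the hypothesis of Eq. (7).

**The map $G$.** Draw $v_0,\dots,v_n$ independently and uniformly from $\{\pm1\}^m$, and define
$$z_j(x)=(\langle\bar x,v_j\rangle-1/60)_+,\qquad G(x)=\sum_j\Gamma_j(z(x))\,v_j.$$
Eq. (6) follows from the bound on $\Gamma$. Suppose that $|\langle v_i,v_j\rangle|\le1/60$ for all $i\ne j$. A solution $x$ then has $|\langle\bar x,v_j\rangle-\Gamma_j|\le2/60$ for all $j$, and so $\|z-\Gamma(z)\|_\infty\le1/20$. By Eq. (7), $z_j(x)>0$ for some $j>2q$.

**Hiding.** Fix the algorithm's coins. Answer its $i$-th query $x^i$ after replacing $z_j$ by zero for all $j>2i-2$. This answer depends only on $v_0,\dots,v_{2i}$. Treat the output as $x^{q+1}$. Each $x^i$ is then independent of the $v_j$ with $j>2i-2$.

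By Hoeffding's inequality, except with probability $2(n+1)^2\exp(-m/7200)$, all these pairs have $z_j(x^i)=0$ and the $v_j$ are nearly orthogonal as above. In that case every answer equals $G(x^i)$, and the output is not a solution. ∎

To apply Theorem 3.7 we need piecewise linear maps.

**Lemma A.3.** *Let $F$ be $\Lambda$-Lipschitz on $\{Q:\|Q\|_1\le2\}$, and let $\eta>0$. Let $\tilde F$ be its linear interpolant on the Kuhn triangulation of the grid $\mu\mathbb Z^k$, where $\mu\le\min\{1,\eta/\Lambda\}/k$. On $\Delta_k$, the map $\tilde F$ is $\Lambda$-Lipschitz and within $\eta$ of $F$. Each of its values is computed from $k+1$ values of $F$.*

*Proof.* The value $\tilde F(Q)$ is a convex combination of values at $k+1$ vertices within distance $k\mu$ of $Q$. On a Kuhn simplex, each partial derivative of $\tilde F$ is a difference quotient of $F$ along an axis-parallel edge. ∎

The next two reductions follow one scheme. For each outcome of $G$, we build $\psi$ and fix a training set satisfying Theorem 3.7(i). A run is simulated with $k+1$ queries to $G$, and a successful prior yields a solution. Lemma A.2 with $q=(k+1)N$ then gives
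$$\ln N\ge m/14400-\ln(k+1)-3. \tag{8}$$

### A.4 Proof of Theorem 3.3(b)

Set
$$b=\lfloor\kappa/10^8\rfloor,\quad\ell=\lfloor\log_2(k/b)\rfloor,\quad m=b\ell,\quad A=240\tau,\quad r=\varepsilon/(5A).$$
Then $A\le1/8$ and $\ell\ge\frac12\log_2k$. View $\mathbb R^m$ as $b$ rows of length $\ell$. Assign to each group a pair $(a,\sigma)\in[b]\times\{\pm1\}^\ell$, using every pair at least once. Let $u_g$ equal $b\sigma$ on row $a$ and zero elsewhere. Then $|u_g|_1=1$, and $\max_g\langle u_g,w\rangle\ge|w|_1$ for every $w$.

Put $x(Q)=r^{-1}\sum_gQ_gu_g$, and let $w(Q)$ be $G(x)-x$ clipped to $[-1,1]^m$. Let $\tilde w$ interpolate $w$ within $\min\{r,1/240\}$.

Apply Theorem 3.7 with one cell per coordinate, $\psi=(1+\tilde w)/2$ and $\nu_g=1/4-A$. Group $(a,\sigma)$ puts weight $2A/\ell$ on each cell $(a,j)$, with label $-\sigma_j$. This gives
$$e_g(Q)=\tfrac14+A\langle u_g,\tilde w(Q)\rangle,\qquad\phi(Q)=\tfrac14-Ar\,|x(Q)|_1\ge\tfrac18.$$
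Equal mass on $(a,\sigma)$ and $(a,-\sigma)$ gives $x=0$, so $V=1/4$.

**Approximation.** If $|x_i|\ge2$, then $w_i=-\operatorname{sign}x_i$. Hence $|x_i|+x_iw_i\le4$ for every $i$. Since $r|x|_1\le1$,
$$Q\cdot e(Q)-\phi(Q)=Ar\big(|x|_1+\langle x,\tilde w\rangle\big)\le5Ar=\varepsilon.$$

**Stability.** For two inputs $Q$ and $Q'$, Eq. (6) gives
$$|\langle u_g,w-w'\rangle|\le(210+b)\,|x-x'|_1\le(210+b)\,\|Q-Q'\|_1/r.$$
Interpolation is linear, so Lemma A.3 preserves this bound. The response is therefore Lipschitz with constant $5A^2(210+b)/\varepsilon\le10^8b\tau^2/\varepsilon\le L$.

**Solutions.** Excess at most $\tau$ implies $|\tilde w|_1\le1/240$, and hence $|w|_1\le1/120$. Coordinatewise, $|\bar x_i-G_i(x)|\le2|w_i|$. Thus $x(Q)$ is a solution.

Since $m\ge c\kappa\ln k$, Eq. (8) proves the claim for large enough $\kappa$. ∎

### A.5 Proof of the lower bounds in Theorem 3.4

**Lemma A.4.** *There is an absolute constant $C_0$ with the following property. Let $b,\ell\ge1$ be integers, $m=b\ell^2$ and $k\ge C_0b\ell2^\ell$. There is a linear map $x:\mathbb R^k\to\mathbb R^m$ such that every $G:\mathbb R^m\to[-1,1]^m$ satisfying Eq. (6) yields a map $H:\mathbb R^k\to[0,1]^k$ for which:*

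1. *$H$ is $C_0\sqrt b$-Lipschitz, and $H(Q)$ is determined by $Q$ and $G(x(Q))$;*
2. *$Q\cdot H(Q)\le3/4$ whenever $Q\ge0$ and $\sum_gQ_g\le1$;*
3. *if $\max_gH_g(Q)<1$, then $x(Q)$ is a solution.*

*Proof.* There is a list $\Omega$ of $O(b)$ vectors in $\{\pm1\}^b$ such that
$$\operatorname{avg}_{\omega\in\Omega}|\omega\cdot y|\ge\|y\|_2/16\quad\text{for all }y\in\mathbb R^b. \tag{9}$$
Indeed, by the Paley–Zygmund inequality, a uniform $\omega$ has $|\omega\cdot y|\ge\|y\|_2/2$ with probability at least $3/16$. These events are unions of two halfspaces, so they have VC dimension $O(b)$. By uniform convergence, some sample of size $O(b)$ gives each of them frequency at least $1/8$.

Index $\mathbb R^m$ by $(a,i,j)\in[b]\times[\ell]\times[\ell]$, and put $\Lambda=16\sqrt b$. We use two types of groups, with $\sigma\in\{\pm1\}^\ell$ and $\omega\in\Omega$.

- An *encoder* $g=(a,i,\sigma)$ has a vector $u_g$ with entries $b\ell\sigma_j$ at $(a,i,j)$ for all $j$, and zero elsewhere.
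- A *tester* $h=(j,\omega,\sigma)$ has a vector $t_h$ with entries $\Lambda\ell\,\omega_a\sigma_i$ at $(a,i,j)$ for all $a$ and $i$, and zero elsewhere.

Repeat an encoder to obtain exactly $k$ groups. An encoder and a tester share exactly one coordinate, so
$$|u_g|_1=1,\qquad|t_h|_1=|\langle t_h,u_g\rangle|=\Lambda.$$
For $y\in\mathbb R^m$ we have $\max_g\langle u_g,y\rangle\ge|y|_1$. Choosing $\sigma$ optimally and averaging over $j$ and $\omega$, Eq. (9) also gives
$$\max_h\langle t_h,y\rangle\ge\operatorname{avg}_{i,j}\|y(\cdot,i,j)\|_2/\sqrt b\ge|y|_1.$$

Now put $x=2\sum_gQ_gu_g$ and $y=\sum_hQ_ht_h$, summing over encoders and testers respectively. Define
$$S_g=-2\langle y,u_g\rangle,\qquad S_h=\langle t_h,x-G(x)\rangle.$$
The map $S$ is $422\Lambda$-Lipschitz. Both families of vectors are closed under negation, so
$$\max S=\|S\|_\infty\ge\max\{2|y|_1,\ |x-G(x)|_1\}.$$
In $Q\cdot S$ the bilinear terms cancel, leaving
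$$Q\cdot S=-\langle y,G(x)\rangle\le|y|_1\le\|S\|_\infty/2.$$

Let $H=\frac12\big(\mathbf 1+S/\max\{1/60,\|S\|_\infty\}\big)$. Radial projection onto a ball is 2-Lipschitz in any norm, which gives property 1. The last display gives property 2. If $\max H<1$, then $\|S\|_\infty<1/60$, so $|\bar x-G(x)|_1\le|x-G(x)|_1<1/60$. This is property 3. ∎

To prove the theorem, interpolate $H$ within $1/16$. Apply Theorem 3.7 with $\nu_g=1/4$, $\pi^-_{gg}=2\varepsilon$, all other cell weights zero, and
$$\psi_g=\tfrac12+\tfrac{8\delta}{\varepsilon}\big(\tilde H_g-\tfrac{13}{16}\big).$$
This lies in $[0,1]$ when $\delta\le\varepsilon/16$. Then $\phi\equiv1/4$ and
$$e_g=\tfrac14+\varepsilon+16\delta\big(\tilde H_g-\tfrac{13}{16}\big).$$
Property 2 gives $Q\cdot e(Q)\le1/4+\varepsilon$. The response is $L$-Lipschitz if $16\delta C_0\sqrt b\le L$. Excess at most $\varepsilon+\delta$ forces $\max H\le15/16$, which yields a solution.

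If $k\ge(L/\delta)^3$, take $b=\lfloor c'(L/\delta)^2\rfloor$ and $\ell=\lfloor\frac16\log_2k\rfloor$, for a small constant $c'$. Then $C_0b\ell2^\ell\le k$. Since $L/\delta\ge8/c$, we can make $b$ and $\ell$ exceed any given constant by decreasing $c$. Eq. (8) gives the lower bound in Eq. (4), which implies the second bound in this range.

If $C\le k<(L/\delta)^3$, take $\ell=1$ and $b=\lfloor c'\min\{k,(L/\delta)^2\}\rfloor$. Here $m\ge\lfloor c'k^{2/3}\rfloor$ dominates $\ln k$, and Eq. (8) gives the second bound. ∎

### A.6 Proof of Theorem 3.5

Choose $p$ with $(3/4)^p\le\varepsilon/2$, and let $k_0=\lfloor k^{1/p}\rfloor$. Take $H$ from Lemma A.4 on $k_0$ coordinates, with $b=1$ and $\ell=\lfloor\frac12\log_2k_0\rfloor$. Assign to each group a word $(g_1,\dots,g_p)\in[k_0]^p$, using every word. Starting from $w^0=\mathbf 1$, define
$$Q^{(i)}_a=(4/3)^{i-1}\sum_{g:\,g_i=a}Q_gw^{i-1}_g,\qquad w^i_g=w^{i-1}_gH_{g_i}(Q^{(i)}).$$
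For $Q\in\Delta_k$, induction shows that $Q^{(i)}$ has mass at most one and that
$$Q\cdot w^i=(3/4)^{i-1}Q^{(i)}\cdot H(Q^{(i)})\le(3/4)^i.$$
On $\{\|Q\|_1\le2\}$, the Lipschitz constants $L_i$ of $w^i$ satisfy
$$L_i\le L_{i-1}+C_0(4/3)^{i-1}(1+2L_{i-1}).$$
Thus $L_p$ is bounded in terms of $\varepsilon$ alone.

Let $\psi$ interpolate $w^p$ within $\varepsilon/2$. Apply Theorem 3.7 with $\nu_g=\varepsilon$, $\pi^-_{gg}=1-3\varepsilon$ and all other cell weights zero. Then $\phi\equiv\varepsilon$ and $Q\cdot e(Q)\le2\varepsilon$.

If none of the points $x(Q^{(i)})$ is a solution, some word has $w^p_g=1$, and that group has error at least $1-3\varepsilon$. Simulating a run and testing these $p$ points takes $(k+2)p$ queries. Since $m=\ell^2\ge c(\ln k)^2/p^2$, Lemma A.2 shows that $k^{c_\varepsilon\ln k}$ runs produce a solution with probability $o(1)$. ∎

### A.7 Proof of Proposition 3.8

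Finding an inverse-polynomially approximate Nash equilibrium of a bimatrix game $(U,W)$ with entries in $[0,1]$ is PPAD-hard [Chen et al., 2009]. Adding constants entrywise, put
$$A=\frac13\begin{pmatrix}0&2+U\\2+W^{\top}&0\end{pmatrix},\qquad\operatorname{gap}(Q)=\max_g(AQ)_g-Q\cdot AQ.$$
If one block of $Q$ has mass $a\le1/6$, the gap is at least $(1-a)(2/3-2a)\ge5/18$. Otherwise the gap is at least $a(1-a)/3\ge5/108$ times either player's regret under the normalized blocks. It is therefore PPAD-hard to find a prior with inverse-polynomial gap.

We may assume $\delta\le1/2$. In the identity
$$Q\cdot AQ=\tfrac14\sum_g\big[(Q_g+(AQ)_g)^2-(Q_g-(AQ)_g)^2\big],$$
replace each square by the maximum of its tangents on a grid of spacing $\delta/k$ covering $[-1,2]$. Then add $\delta$. The resulting function $q$ is 3-Lipschitz and satisfies $0\le q(Q)-Q\cdot AQ\le2\delta$.

The functions $\psi_g=\frac12+\frac14((AQ)_g-q(Q))$ have an explicit representation of the form (5), of size polynomial in $k$ and $1/\delta$. Use the construction of Section A.2 with $\nu_g=\pi^-_{gg}=1/4$. Any training set with distinct private features, all anchors, and $B^2n_-\ge2Kn$ gives $e=\frac14+\frac14\psi$. Such a set can be written down in polynomial time.

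This is a $(1,1/8)$-learner with $V=1/4$. Excess at most $1/8+\delta$ implies $\operatorname{gap}(Q)\le18\delta$. ∎

### A.8 A consequence for Lipschitz games

**Corollary A.5.** *Consider $n$-player binary-action games with payoffs in $[0,1]$, in which one player changes another's payoff by at most $1/n$. For some constant $c>0$, finding a pure $c$-approximate Nash equilibrium with probability $1/2$ takes $2^{\Omega(n)}$ queries to pure profiles, as $n\to\infty$ through multiples of 180.*

*Proof.* Let $J=180$ and $n=mJ$. Player $(i,j)\in[m]\times[J]$ chooses $a_{ij}=\pm1$. Put $x_i=\frac1J\sum_ja_{ij}$ and $t_j=-1+2j/J$, and pay this player $\frac12+a_{ij}(G_i(x)-t_j)/420$. By Eq. (6), one switch changes the other players' payoffs by at most $1/n$.

For small $c$ and large $n$, in a $c$-approximate equilibrium every player with $|G_i(x)-t_j|\ge1/J$ plays the sign of $G_i(x)-t_j$. Hence $|x_i-G_i(x)|\le3/J=1/60$ for every $i$, and $x$ is a solution. Each profile query costs one query to $G$, so Lemma A.2 applies. ∎
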